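# Robust Online Learning Against White-Box Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic robust online learning when the attacker sees the deployed classifier and the learner sees only the attacked input and its label. For a class of Littlestone dimension $d$, a learner that also knows the perturbation sets and receives the clean inputs has regret $\tilde O(\sqrt{dT})$. We prove that if either of these is withheld, the optimal worst-case regret is $\Theta(T^{(d+1)/(d+2)})$, with absolute constants, for all $d$ and $T$. Learning can therefore take exponentially many rounds, even when every perturbation set has at most three points. We then determine which classes avoid this cost. Polynomially many rounds suffice if and only if the class has polynomial Littlestone dimension and polynomial approximate rank under product distributions.

## 1 Introduction

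In robust online learning, a learner repeatedly classifies inputs that an adversary has perturbed. Ashkezari [Ash26] introduced this problem and bounded mistakes and regret by a dimension $\mathrm L_{\mathcal U}(\mathcal H)$, which is at most the Littlestone dimension. That work gives the learner the perturbation function $\mathcal U$ and, after each round, the clean input. A deployed system usually has neither. The first two open questions of [Ash26] ask what happens without them.

We consider the following game. The learner deploys a classifier. An attacker inspects it and perturbs the current input so as to fool it, if that is possible. The learner sees the resulting input and its label, and it competes with the hypothesis of smallest robust loss. We answer two questions:

- What is the optimal regret for classes of Littlestone dimension $d$?
- Which classes can be learned in polynomially many rounds?

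### Related work

Littlestone [Lit88] characterized realizable online learning. The agnostic regret is $\tilde\Theta(\sqrt{dT})$ [BPS09, HMR+23], and the logarithm was removed in [ABD+21] for binary classes and in [AB26] for multiclass classes. In the PAC setting, VC classes are robustly learnable [MHS19], and recent work gives sample complexity linear in the VC dimension [Mon26, HS26].

Apart from [Ash26], the closest work is by Montasser, Hanneke and Srebro [MHS21]. They study unknown perturbation sets and show that, on realizable data, the Littlestone dimension bounds the number of successful attacks. On noisy data, deterministic weighted majority [LW94] is unaffected by white-box access, but it pays twice the loss of the best hypothesis. Sublinear regret requires randomization, and a white-box attacker sees its outcome.

We build on several known techniques. Experts indexed by update times come from [BPS09, HMR+23], and random probes within blocks come from [AK08]. Our lower bounds combine the change of measure of [ACFS02] with the orthogonality arguments of statistical query learning [BFJ+94, Fel12]. Related notions of approximate rank appear in [KS10, KMS20]. Our second algorithm draws on the convex relaxation of the robust loss by random thresholds (see [BGM23]), one-point gradient estimates [FKM05], and the Margulis–Russo link between derivatives and pivotal events.

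### Contributions

- We show that the optimal worst-case regret at Littlestone dimension $d$ is $\Theta(T^{(d+1)/(d+2)})$ (Theorems 3 and 5). Average regret $\varepsilon$ thus takes $(\Theta(1/\varepsilon))^{d+2}$ rounds, in place of $\tilde O(d/\varepsilon^2)$. The upper bound uses neither $\mathcal U$ nor the clean inputs. The lower bound holds even if one of the two is provided.
- We characterize learnability in polynomially many rounds by two parameters, the Littlestone dimension and the approximate rank (Theorem 13).
- As consequences, parities and conjunctions need superpolynomially many rounds, while classes of bounded VC dimension need only $d\cdot\mathrm{poly}(1/\varepsilon)$ rounds (Corollary 14).

## 2 Setup and Problem Formulation

The instance space $\mathcal X$ is infinite. Finite domains are padded with points that every hypothesis labels $0$. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has Littlestone dimension $d\ge1$. A perturbation function $\mathcal U$ assigns a nonempty set $\mathcal U(x)\subseteq\mathcal X$ to each $x$. The robust loss of a predictor $f:\mathcal X\to\{0,1\}$ is
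$$l_{\mathcal U}(f,(x,y))=\sup_{z\in\mathcal U(x)}\mathbb 1[f(z)\ne y].$$

**Definition 1 (White-box robust online learning).** The adversary secretly fixes $\mathcal U$, examples $(X_t,Y_t)$ and attack rules $a_t$, for $t\le T$. The rule $a_t$ maps each predictor $f$ to a point of $\mathcal U(X_t)$. This point is misclassified by $f$ whenever $\mathcal U(X_t)$ contains a misclassified point. In round $t$:

1. The learner draws a predictor $f_t$, not necessarily from $\mathcal H$.
2. The attacker computes $Z_t=a_t(f_t)$.
3. The learner observes $(Z_t,Y_t)$.
4. The learner pays $\mathbb 1[f_t(Z_t)\ne Y_t]=l_{\mathcal U}(f_t,(X_t,Y_t))$.

The expected regret is
$$\mathbb E\sum_{t=1}^T l_{\mathcal U}(f_t,(X_t,Y_t))-\min_{h\in\mathcal H}\sum_{t=1}^T l_{\mathcal U}(h,(X_t,Y_t)).$$
Let $R^*_T(\mathcal H)$ be its infimum over learners of the supremum over adversaries. The number of rounds needed for average regret $\varepsilon$ is
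$$T_{\mathcal H}(\varepsilon)=\min\{T\ge1:R_T^*(\mathcal H)\le\varepsilon T\}.$$
We write $h^*$ for a best hypothesis and $\mathrm{OPT}$ for its total robust loss.

**Remark 2.** This order of play is the one in the remark following Definition 1 of [Ash26]. A learner that knows both $\mathcal U$ and $X_t$ can compute the loss of every predictor, so the expert argument of [Ash26] gives regret $\tilde O(\sqrt{dT})$. If instead $Z_t$ must be chosen before $f_t$ is drawn, ordinary online learning on the pairs $(Z_t,Y_t)$ gives the same bound with no side information. The difficulty comes from white-box access and missing information together.

For a distribution $\mu$ on $\mathcal X$, we write $\langle f,g\rangle=\mathbb E_{z\sim\mu}f(z)g(z)$ and $\mu(f)=\langle f,1\rangle$. The learning results we use as black boxes are Facts A1–A5 in the appendix.

## 3 Optimal regret bounds for white-box robust online learning

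### 3.1 Learning from probes

The only way to obtain a counterexample to a predictor is to deploy it. Our learner deploys each candidate at one random round per block, and it uses the resulting attack to create a new candidate.

**Algorithm 1** (parameter $K\ge d$). Let $\mathcal J=\{J\subseteq[K]:|J|\le d\}$ and $N=|\mathcal J|$, and assume $KN\le T$. Form $K$ consecutive blocks of $m=\lfloor T/K\rfloor\ge N$ rounds, and play arbitrarily in the leftover rounds. Each $J$ will receive a sequence $S_J$, starting from the empty sequence $S_\emptyset$. Let $f_J$ be the predictor of SOA (Fact A1) after reading $S_J$, or $0$ if $S_J$ is not realizable. In block $k$:

1. By a fresh uniformly random injection, assign a *probe round* of the block to each $J\in\mathcal J$ with $J\subseteq[k-1]$.
2. At the probe round $t$ of $J$, deploy $f_J$. If $|J|<d$, let $S_{J\cup\{k\}}$ be $S_J$ followed by $(Z_t,Y_t)$.
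3. In all other rounds, continue one run of the bandit algorithm of Fact A2 with arm set $\mathcal J$. Arm $J$ deploys $f_{J\cap[k-1]}$.

**Theorem 3.** There is an absolute constant $C$ such that $R^*_T(\mathcal H)\le C\,T^{(d+1)/(d+2)}$ for every $T$ and every class of Littlestone dimension $d<\infty$.

*Proof.* Define sets $J_0=\emptyset,J_1,\dots,J_K$ inductively. Call a round of block $k$ *bad* if $f_{J_{k-1}}$ has robust loss $1$ there and $h^*$ has robust loss $0$. Put $J_k=J_{k-1}\cup\{k\}$ if the probe round of $J_{k-1}$ in block $k$ is bad, and $J_k=J_{k-1}$ otherwise.

A bad probe produces an example that $h^*$ labels correctly and the current SOA predictor does not. Hence there are at most $d$ bad probes, and every $J_k$ lies in $\mathcal J$.

The set of bad rounds in block $k$ is determined by the probes of earlier blocks, and the probe of $J_{k-1}$ is uniform in block $k$. So the expected number of bad rounds is $m$ times the expected number of bad probes, which is at most $md$. Arm $J_K$ uses $f_{J_{k-1}}$ in block $k$, so its expected loss is at most $\mathrm{OPT}+dT/K$.

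Condition on all probe times. This fixes $J_K$ and the losses of all arms, so Fact A2 applies. There are at most $KN$ probes and fewer than $K$ leftover rounds. The regret is therefore at most
$$dT/K+2KN+O(\sqrt{NT}).$$

Let $x=T^{1/(d+2)}$. If $x<6$, then $T\le6x^{d+1}$ and there is nothing to prove. Otherwise take $K=d\lfloor x/6\rfloor\ge dx/12$. Then $N\le(eK/d)^d\le(x/2)^d$ and $KN\le x^{d+1}\le T$. All three terms are $O(x^{d+1})$. ∎

### 3.2 The masking adversary

We now construct an adversary whose attack points reveal almost nothing. The learner's only information is a noisy estimate of its own loss.

Fix two distinct points $c_0,c_1$, a finitely supported distribution $\mu$ on $\mathcal X$, and a function $\beta:\mathcal X\to[-1,1]$. Independently for each round, draw $z\sim\mu$ and then a row of this table.

| Probability | Label $Y_t$ | Ordered set $\mathcal U(X_t)$ |
|---|---|---|
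| $3/8$ | $0$ | $(c_0)$ |
| $1/8$ | $0$ | $(c_0,z)$ |
| $1/8$ | $1$ | $(c_1)$ |
| $1/8$ | $1$ | $(c_1,c_0)$ |
| $(1+\beta(z))/8$ | $1$ | $(c_1,z)$ |
| $(1-\beta(z))/8$ | $1$ | $(c_1,z,c_0)$ |

The attack rule returns the first misclassified point of the list. If there is none, it returns the first point.

There are two ways to realize these sets. We can reserve one clean input for each possible set. Then $\mathcal U$ does not depend on $\beta$ and can be announced, and the data are i.i.d. Alternatively, we can announce distinct inputs $X_1,\dots,X_T$ and let $\mathcal U(X_t)$ be the set drawn for round $t$. Everything below therefore also holds for a learner that is given $\mathcal U$, and for a learner that is given the clean inputs.

Call $f$ *anchored* if $f(c_0)=0$ and $f(c_1)=1$. Let $f^\circ=f$ if $f$ is anchored, and $f^\circ=0$ otherwise. Let $P_\beta$ be the joint law of the learner's randomness and observations.

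**Lemma 4.**

1. For every anchored $h\in\mathcal H$, the expected regret is at least $\frac18\sum_t\mathbb E_\beta\langle h-f_t^\circ,\beta\rangle$.
2. For all $\beta,\beta'$, we have $\mathrm{KL}(P_{\beta'}\|P_\beta)\le\frac14\sum_t\mathbb E_{\beta'}\langle f_t^\circ,\beta-\beta'\rangle^2$.

*Proof.* An anchored $f$ has expected loss
$$\frac{\mu(f)}8+\frac18+\frac{2-\langle f,1+\beta\rangle}{8}=\frac38-\frac{\langle f,\beta\rangle}8.$$
Any other $f$ loses every round of one label, so its expected loss is at least $1/2$. This proves part 1.

The function $\beta$ affects only the choice between the last two rows. These rows give different observations only when $f$ is anchored and $f(z)=1$. In that case they give $(c_1,1)$ and $(c_0,1)$, respectively.

So for anchored $f$, replacing $\beta'$ by $\beta$ moves probability $\Delta/8$ between these two observations, where $\Delta=\langle f,\beta-\beta'\rangle$. By the third and fourth rows, each of the two has probability at least $1/8$. The KL divergence of one round is at most the $\chi^2$ divergence, which is at most $2\cdot8\cdot(\Delta/8)^2=\Delta^2/4$. The chain rule gives part 2. ∎

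**Theorem 5.** For every $d\ge1$ there is a class $\mathcal H_d$ of Littlestone dimension $d$ such that, for all $T$,
$$R^*_T(\mathcal H_d)\ge\tfrac1{1536}\,T^{(d+1)/(d+2)}.$$
This holds even if $|\mathcal U(x)|\le3$ for all $x$ and the learner is given one of $\mathcal U$ and $(X_1,\dots,X_T)$.

*Proof.* **The class.** The domain consists of $c_0,c_1$ and a separate copy of $\mathbb F_q^{d-1}\times\mathbb F_q$ for each power of two $q\ge8$. For each such $q$ and each affine map $g:\mathbb F_q^{d-1}\to\mathbb F_q$, the class contains the indicator of $\{c_1\}\cup\{(x,g(x)):x\in\mathbb F_q^{d-1}\}$.

Consider the ordinary online learner that predicts $1$ exactly when all hypotheses consistent with the past positive examples do. On realizable data it errs only on positive examples. Its first mistake identifies $q$. Every mistake lowers the dimension of the affine space of remaining maps $g$, which starts at $d$. So the Littlestone dimension is at most $d$. Equality holds because $(x_1,0),\dots,(x_d,0)$ are shattered when the $x_i$ are affinely independent.

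**The adversary.** Let $q$ be the least power of two with $q\ge\max\{8,T^{1/(d+2)}\}$. Let $\mu$ be uniform on the corresponding $q^d$ points, and let $h$ come from a uniformly random $g$. Each $h(z)$ has mean $1/q$. For $z\ne z'$, the events $h(z)=1$ and $h(z')=1$ are either independent or disjoint. Thus every $\{0,1\}$-valued $f$ satisfies
$$\mathbb E_h\langle f,h\rangle=\frac{\mu(f)}q,\qquad \mathbb E_h\langle f,h-1/q\rangle^2\le\frac{\mu(f)}{q^{d+1}}.\tag{1}$$
Use the masking adversary with $\beta_h=h-1/2$. By Lemma 4, the expected regret is at least $\mathbb E[Q]/16$, where $Q=\sum_t\mu(f_t^\circ\ne h)$.

**Limiting exploration.** Modify the learner so that it deploys $0$ from the first round in which $\sum_t\mu(f_t^\circ)$ would exceed $2T/q$. Let $Q'$ be the value of $Q$ for the modified learner. Recall that $\mu(h)=1/q$. If the switch occurs, then $Q\ge T/q$ and $Q'\le3T/q$. Otherwise $Q'=Q$. So $Q'\le3Q$ always, and we now analyze the modified learner.

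**Change of measure.** Let $\beta_0=1/q-1/2$. Lemma 4 and (1) give
$$\mathbb E_h\mathrm{KL}(P_{\beta_0}\|P_{\beta_h})\le\frac14\cdot\frac{2T/q}{q^{d+1}}\le\frac12 .$$
By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

The overlap $F_h=\sum_t\langle f_t^\circ,h\rangle$ lies in $[0,T/q]$, and (1) gives $\mathbb E_h\mathbb E_{\beta_0}F_h\le2T/q^2$. Hence
$$\mathbb E_h\mathbb E_{\beta_h}F_h\le\frac Tq\Big(\frac2q+\frac12\Big)\le\frac{3T}{4q}.$$
Since $Q'\ge T/q-F_h$, we obtain $\mathbb E Q'\ge T/(4q)$. The original learner therefore has expected regret at least $T/(192q)$, and some fixed outcome of the adversary's randomness attains this. Finally, $q\le8T^{1/(d+2)}$. ∎

## 4 Regret bounds for every hypothesis class

Theorem 5 concerns the hardest classes. We now show that, up to polynomial factors, its mechanism is the only obstacle beyond the Littlestone dimension.

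### 4.1 Approximate rank

**Definition 6.** For $\kappa\in(0,1)$, the *approximate rank* $\mathrm{rk}_{\mathcal H}(\kappa)$ is the least $D\ge1$ with the following property. For all finitely supported distributions $w$ on $\mathcal H$ and $\mu$ on $\mathcal X$, some real matrix $A$ of rank at most $D$ satisfies
$$\mathbb E_{h\sim w,\,z\sim\mu}|h(z)-A(z,h)|\le\kappa.$$

We use a convex substitute for rank. On given finite sets of points and hypotheses, let $\mathcal M_\Gamma$ consist of the matrices
$$A(z,h)=\Gamma\,\mathbb E[\psi(z)\chi(h)],$$
where $(\psi,\chi)$ is a finitely supported random pair of $[-1,1]$-valued functions. This set is convex and compact, and it contains $0$.

**Lemma 7.** Let $D=\mathrm{rk}_{\mathcal H}(\kappa)<\infty$ and $\Gamma=2D^2/\kappa$. For every finitely supported $w$ and every finite $\mathcal X_0\subseteq\mathcal X$, some $A\in\mathcal M_\Gamma$ satisfies $\mathbb E_{h\sim w}|h(z)-A(z,h)|\le2\kappa$ for all $z\in\mathcal X_0$.

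*Proof.* By the minimax theorem, it suffices to achieve average error $2\kappa$ under an arbitrary $\mu$ on $\mathcal X_0$. Start from the matrix $A$ of Definition 6. Its rows $A(z,\cdot)$ lie in a subspace of $L^1(w)$ of dimension at most $D$. Replace each row of norm above $2$ by zero, which does not increase the error.

By Auerbach's lemma, the subspace has a basis of unit vectors $e_k$ whose coordinate functionals have norm one. So $A(z,h)=\sum_k\phi_k(z)e_k(h)$ with $|\phi_k|\le2$. By Markov's inequality, the hypotheses with $\sum_k|e_k(h)|>D/\kappa$ have $w$-mass at most $\kappa$. Set every $e_k$ to zero on them, which adds at most $\kappa$ to the error. The result is a sum of at most $D$ terms of the form $(2D/\kappa)\psi(z)\chi(h)$, so it lies in $\mathcal M_\Gamma$. ∎

**Lemma 8.** If $\mathrm{rk}_{\mathcal H}(\kappa)>D$ for an integer $D\ge1$, there are finitely supported $w,\mu$ and functions $\beta_h:\mathcal X\to[-1,1]$ such that
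$$\mathbb E_{h\sim w}\langle\beta_h,h\rangle\ge\frac\kappa2,\qquad\mathbb E_{h\sim w}|\langle\beta_h,f\rangle|\le\frac2{\kappa\sqrt D}\quad\text{for all }f:\mathcal X\to[-1,1].$$

*Proof.* Take $w,\mu$ for which rank $D$ does not suffice, and let $\Gamma=\kappa\sqrt D/2$. Averaging $D$ independent samples of $\Gamma\psi\chi$ gives variance at most $\Gamma^2/D$ in each entry. So every $A\in\mathcal M_\Gamma$ is within $\kappa/2$, in $L^1(\mu\times w)$, of a matrix of rank at most $D$. Every such $A$ therefore has error at least $\kappa/2$.

By the minimax theorem, some $\beta$ with entries in $[-1,1]$ satisfies
$$\mathbb E_{h\sim w}\langle\beta_h,h-A(\cdot,h)\rangle\ge\kappa/2\quad\text{for all }A\in\mathcal M_\Gamma.$$
Taking $A=0$ gives the first claim. Taking $A(z,h)=\Gamma f(z)\operatorname{sign}\langle\beta_h,f\rangle$ gives $\Gamma\,\mathbb E_w|\langle\beta_h,f\rangle|\le1$, which is the second. ∎

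**Lemma 9.** Let $\mu$ be finitely supported, and let $\beta_1,\dots,\beta_N$ be $\{\pm1\}$-valued and orthonormal in $L^2(\mu)$. If distinct $h_1,\dots,h_N\in\mathcal H$ satisfy $\langle\beta_i,h_i\rangle\ge\gamma>0$, then $N\le(4\,\mathrm{rk}_{\mathcal H}(\gamma/4)/\gamma)^4$.

*Proof.* Apply Lemma 7 with $\kappa=\gamma/4$ and $w$ uniform on the $h_i$. This gives $\Gamma=8D^2/\gamma$ and $\frac1N\sum_i\langle\beta_i,A(\cdot,h_i)\rangle\ge\gamma/2$. By the Bessel and Cauchy–Schwarz inequalities, $\frac1N\sum_i|\langle\beta_i,\psi\rangle|\le N^{-1/2}$ whenever $|\psi|\le1$. Hence $\gamma/2\le\Gamma/\sqrt N$. ∎

Let $v\ge1$ be the dual VC dimension of $\mathcal H$. This is the largest number of hypotheses $h_1,\dots,h_v$ for which every pattern in $\{0,1\}^v$ occurs at some point. Take $\mu$ uniform on $2^v$ such points and $\beta_i=2h_i-1$. Lemma 9 gives
$$v\le(8\,\mathrm{rk}_{\mathcal H}(1/8))^4.\tag{2}$$

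### 4.2 Low rank is necessary

**Theorem 10.** For every class $\mathcal H$ and every $\kappa\in(0,1)$,
$$d\le T_{\mathcal H}(1/4),\qquad\mathrm{rk}_{\mathcal H}(\kappa)\le\big\lceil2^{26}\kappa^{-10}\,T_{\mathcal H}(\kappa/64)^2\big\rceil.$$

*Proof.* For $T\le d$, take $\mathcal U(x)=\{x\}$ and follow a uniformly random path of a shattered tree. The expected regret is $T/2$, which proves the first inequality.

For the second, assume $T=T_{\mathcal H}(\kappa/64)$ is finite and the inequality fails. Lemma 8 gives $w,\mu,\beta$ with
$$\mathbb E_w|\langle\beta_h,f\rangle|\le\tau:=\kappa^4/(2^{12}T)\quad\text{whenever }|f|\le1.$$

We first choose $c_0$ and $c_1$. Call $h$ *good* if $\langle\beta_h,h\rangle\ge\kappa/4$ and $|\langle\beta_h,1\rangle|\le\kappa/8$. The good hypotheses have mass at least $\kappa/4-8\tau/\kappa\ge\kappa/8$. A good $h$ has $\mu(h)\ge\kappa/4$ and $\mu(1-h)\ge|\langle\beta_h,1-h\rangle|\ge\kappa/8$. So for independent $c_0,c_1\sim\mu$, it is anchored with probability at least $\kappa/16$.

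Fix $c_0,c_1$ for which the good anchored hypotheses have mass at least $\kappa^2/128$, and let $w'$ be $w$ conditioned on them. Then
$$\mathbb E_{h\sim w'}|\langle\beta_h,f\rangle|\le\kappa^2/(32T)\quad\text{whenever }|f|\le1.$$

Run the masking adversary with $\beta_h$, where $h\sim w'$, and compare it with $\beta=0$. Since $|\langle\beta_h,f\rangle|\le1$, Lemma 4 bounds the average of $\mathrm{KL}(P_0\|P_{\beta_h})$ by $\kappa^2/128$. The average total variation distance is then at most $\kappa/16$.

The variable $\frac1T\sum_t|\langle\beta_h,f_t^\circ\rangle|$ lies in $[0,1]$. Averaged over $h$, its mean is at most $\kappa/32$ under $P_0$, and hence at most $3\kappa/32$ under $P_{\beta_h}$. By Lemma 4, every learner has regret at least $\frac T8(\frac\kappa4-\frac{3\kappa}{32})=\frac{5\kappa T}{256}$. This contradicts $R_T^*(\mathcal H)\le\kappa T/64$. ∎

### 4.3 From low rank to learners

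We want to estimate a loss for all hypotheses from a single attack. We split each hypothesis into a low-rank part and a residual. The low-rank part is estimated from the change in the probability of error when the predictor is slightly tilted. The residual is bounded using the attack point itself. The attacker can inflate this bound, but not by much on average over hypotheses, because the average residual is small at every point.

Assume $d<\infty$, so that $v$ and the approximate rank are finite by Fact A5. Fix $\varepsilon\in(0,1/2]$ and set
$$\kappa=(\varepsilon/v)^3,\quad D=\mathrm{rk}_{\mathcal H}(\kappa),\quad\Gamma=2D^2/\kappa,\quad M=e(v+1)(2e/\kappa)^v,$$
$$\rho=2\ln(2M/\varepsilon^2),\quad\eta=\varepsilon/\rho,\quad\Lambda=2(1+2\varepsilon)/\eta,\quad s=\varepsilon\eta/\Gamma,\quad B=1+\Lambda(\Gamma/s+\Gamma+1).$$
We have $\rho=O(v\ln(1/\kappa))$. Consequently,
$$\Lambda\kappa=O(v\kappa^{2/3}/\varepsilon)=O(\varepsilon),\qquad B\le(vD/\varepsilon)^{O(1)}.\tag{3}$$

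**Lemma 11.** Let $w$ be a finitely supported distribution on $\mathcal H$. The learner can deploy a random predictor $f$ and compute from the feedback $(Z,Y)$ numbers $\hat\ell(h)\in[-B,B]$, for $h\in\operatorname{supp}w$, such that the following hold for every perturbation set, label and attack rule:

1. $\mathbb E\,\hat\ell(h)\le\min\{1,\Lambda\Pr[h(Z)\ne Y]\}+2\varepsilon$ for all $h\in\operatorname{supp}w$.
2. $\Pr[f(Z)\ne Y]\le\mathbb E_{h\sim w}\mathbb E\,\hat\ell(h)+O(\varepsilon)$.

*Proof.* **Construction.** Equip $\mathcal X$ with the pseudometric $\Pr_{h\sim w}[h(z)\ne h(z')]$. By Fact A5, there are at most $M$ *centers* such that each $z$ is within $\kappa$ of an assigned center $\bar z$. Apply Lemma 7 to the centers to obtain $A=\Gamma\,\mathbb E[\psi\chi]$. Define
$$p(z)=\mathbb E_{h\sim w}h(z),\qquad r(z,h)=|h(z)-A(\bar z,h)|.$$
For every $z$, we have $|p(z)-p(\bar z)|\le\kappa$ and $\mathbb E_{h\sim w}r(z,h)\le3\kappa$.

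Independently draw the pair $(\psi,\chi)$, a uniform threshold $\theta\in[-\varepsilon,1+\varepsilon]$ and a fair bit $I$. Put $\lambda=sI$. Give each center $j$ the label $1$ independently with probability
$$\sigma\big((p(j)-\theta)/\eta+\lambda\psi(j)\big),\qquad\text{where }\sigma(x)=1/(1+e^{-x}).$$
Let $f(z)$ be the label of $\bar z$. After observing $(Z,Y)$, set
$$\hat\ell(h)=Y+\frac{\Lambda\Gamma}s(2I-1)\,\mathbb 1[f(Z)\ne Y]\,\chi(h)-\Lambda\,r(Z,h).\tag{4}$$
Then $|\hat\ell(h)|\le B$.

**The probability of error.** Let $\mathcal C$ be the nonempty set of centers of points in the perturbation set. Put $\zeta=1-2Y$, $u_j=|p(j)-Y|$ and $\theta'=Y+\zeta\theta$. The variable $\theta'$ is again uniform on $[-\varepsilon,1+\varepsilon]$. Given $\theta',\lambda,\psi$, center $j$ receives the wrong label with probability
$$q_j=\sigma\big((u_j-\theta')/\eta+\zeta\lambda\psi(j)\big).$$
The attack therefore fails with probability $G=\prod_{j\in\mathcal C}(1-q_j)$. With all sums taken over $\mathcal C$,
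$$\partial_{\theta'}G=\frac G\eta\sum_jq_j,\qquad\partial_\lambda G=-\zeta G\sum_jq_j\psi(j),$$
$$\partial_\lambda^2G=G\Big(\sum_jq_j\psi(j)\Big)^2-G\sum_jq_j(1-q_j)\psi(j)^2.$$
Since $G\le\exp(-\sum_jq_j)$, both terms in the last expression lie in $[0,1]$. Thus $|\partial_\lambda^2G|\le1$.

From now on, $G$ and $q_j$ denote their values at $\lambda=0$, which depend only on $\theta'$. Define
$$\pi_j=\frac\Lambda2\,\mathbb E[Gq_j]=\frac1\eta\int_{-\varepsilon}^{1+\varepsilon}Gq_j\,d\theta'.$$
Given $\theta',\psi,\chi$, Taylor's theorem shows that the mean of $(2I-1)\mathbb 1[f(Z)\ne Y]$ is within $s^2/4$ of $\frac s2\zeta G\sum_jq_j\psi(j)$. The mean of the middle term of (4) is therefore within $\Lambda\Gamma s/4\le\varepsilon$ of
$$\zeta\sum_j\pi_jA(j,h).\tag{5}$$
The formula for $\partial_{\theta'}G$ also gives
$$\sum_j\pi_j=G|_{\theta'=1+\varepsilon}-G|_{\theta'=-\varepsilon}\in[1-(M+1)e^{-\rho},\,1]\subseteq[1-\varepsilon,1].\tag{6}$$

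**Forced attacks.** Let $E_j$ be the event that $I=0$ and $j$ is the only wrongly labeled center in $\mathcal C$. These events are disjoint. On $E_j$, the attacker must return a point with center $j$. Define a finitely supported measure
$$\nu(S)=\Lambda\sum_j\mathbb E\big[(1-q_j)\,\mathbb 1[E_j,\ Z\in S]\big].$$
It satisfies $\nu(S)\le\Lambda\Pr[Z\in S]$. Since $\Pr[E_j\mid\theta']=\frac12q_j\prod_{k\ne j}(1-q_k)$, the points with center $j$ have $\nu$-mass exactly $\pi_j$.

Hence (5) equals $\zeta\int A(\bar z,h)\,d\nu(z)$. This differs from $\zeta\int h\,d\nu$ by at most $\int r(z,h)\,d\nu(z)\le\Lambda\,\mathbb E\,r(Z,h)$. By (6), $Y+\zeta\int h\,d\nu$ is within $\varepsilon$ of $\nu(h\ne Y)$. Substituting in (4),
$$\nu(h\ne Y)-2\Lambda\,\mathbb E\,r(Z,h)-2\varepsilon\ \le\ \mathbb E\,\hat\ell(h)\ \le\ \nu(h\ne Y)+2\varepsilon.\tag{7}$$
The upper bound proves part 1.

**The learner's loss.** Average the lower bound in (7) over $h\sim w$. By (3),
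$$\mathbb E_{h\sim w}\mathbb E\,\hat\ell(h)\ge\sum_j\pi_ju_j-\kappa-6\Lambda\kappa-2\varepsilon\ge\sum_j\pi_ju_j-O(\varepsilon).$$
Let $u=u_{j_0}=\max_{j\in\mathcal C}u_j$. If $u_j\le u-\varepsilon$, the inequality $\sigma(x)\le e^x$ gives $Gq_j\le(1-q_{j_0})q_j\le e^{-\rho}$. Using $\rho\le e^{\rho/2}$, the total $\pi$-mass of these centers is at most
$$M\Lambda e^{-\rho}/2\le2M\rho e^{-\rho}/\varepsilon\le\varepsilon.$$
Together with (6), this yields $\sum_j\pi_ju_j\ge u-3\varepsilon$.

Finally, $\Pr[\theta'<u+\varepsilon]\le u+2\varepsilon$. If $\theta'\ge u+\varepsilon$, then for either value of $\lambda$, the probability that some center in $\mathcal C$ is wrong is at most $Me^{1-\rho}\le\varepsilon$. So $\Pr[f(Z)\ne Y]\le u+3\varepsilon$, which proves part 2. ∎

**Theorem 12.** There are absolute constants $c,C>0$ such that, for every class with $d<\infty$ and every $\varepsilon\in(0,1/2]$,
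$$T_{\mathcal H}(\varepsilon)\le d\cdot\Big(\frac v\varepsilon\cdot\mathrm{rk}_{\mathcal H}\big(c(\varepsilon/v)^3\big)\Big)^C.$$

*Proof.* Apply Fact A4 with $\alpha=\varepsilon/\Lambda$, and let $m=O(\frac d\alpha\ln\frac1\alpha)$ be its bound, rounded up. Set $T=m\lceil(B/\varepsilon)^4\rceil$.

Create an expert for each $J\subseteq[T]$ with $|J|\le m$. In round $t$, expert $J$ proposes the distribution $g_{J,t}$ that the learner of Fact A4 outputs after reading $(Z_i,Y_i)_{i\in J,\,i<t}$. If this sequence is not realizable, it proposes a fixed hypothesis. There are at most $(eT/m)^m$ experts.

Run exponential weights (Fact A3) over the experts. In round $t$, let $w_t$ be the weighted mixture of their proposals, and play as in Lemma 11 with $w=w_t$. Charge expert $J$ the loss $\hat\ell_t(g_{J,t}):=\mathbb E_{h\sim g_{J,t}}\hat\ell_t(h)$.

Let $\mathcal R$ be the set of rounds in which $h^*$ has robust loss $0$. Build a set $J^*$ during the game, writing $g^*_t=g_{J^*\cap[t-1],t}$. Put $t$ in $J^*$ if $t\in\mathcal R$ and $\Pr_{h\sim g^*_t}[h(Z_t)\ne Y_t]>\alpha$. The selected examples are consistent with $h^*$, so Fact A4 gives $|J^*|\le m$. Therefore, on every outcome,
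$$\sum_{t\in\mathcal R}\Pr_{h\sim g_t^*}[h(Z_t)\ne Y_t]\le m+\alpha T.$$

The distribution $g_t^*$ is determined before round $t$. Its support lies in that of $w_t$, because all experts have positive weight. So we may apply part 1 of Lemma 11 conditionally on the past, which gives
$$\mathbb E\sum_t\hat\ell_t(g_t^*)\le\mathrm{OPT}+\Lambda(m+\alpha T)+2\varepsilon T.$$
Fact A3 holds on every outcome, so it applies to the random expert $J^*$. With part 2 of Lemma 11, it bounds the regret by
$$\Lambda m+B\sqrt{2Tm\ln(eT/m)}+O(\varepsilon T)=O(\varepsilon T).$$
The last step uses $\Lambda\le B$, the choice of $T$, and $\ln(ex)\le2\sqrt x$. By (3), $T\le d\,(vD/\varepsilon)^{O(1)}$. Rescaling $\varepsilon$ by an absolute constant completes the proof. ∎

### 4.4 The characterization

**Theorem 13.** For any sequence of classes $(\mathcal H_n)$, the following are equivalent.

1. $T_{\mathcal H_n}(\varepsilon)\le\mathrm{poly}(n,1/\varepsilon)$.
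2. The Littlestone dimension of $\mathcal H_n$ is at most $\mathrm{poly}(n)$, and $\mathrm{rk}_{\mathcal H_n}(\kappa)\le\mathrm{poly}(n,1/\kappa)$.

The equivalence also holds when the learner is shown the clean inputs.

*Proof.* Theorem 10 shows that the first statement implies the second, and its proof allows the clean inputs to be shown. Theorem 12 and (2) give the converse. ∎

**Corollary 14.**

1. If $\mathcal H$ has VC dimension $V$, then $T_{\mathcal H}(\varepsilon)\le C_V\,d\,\varepsilon^{-O(V)}$, where $C_V$ depends only on $V$.
2. Parities on $n$ bits need $2^{\Omega(n)}$ rounds to reach average regret $1/512$.
3. Monotone conjunctions on $n$ bits need $n^{\Omega(\log n)}$ rounds to reach average regret $1/(256n)$.

The classes in parts 2 and 3 have Littlestone dimension at most $n$.

*Proof.* Replacing each hypothesis by a nearby member of a $\kappa$-cover in $L^1(\mu)$ shows, by Fact A5, that $\mathrm{rk}_{\mathcal H}(\kappa)\le e(V+1)(2e/\kappa)^V$. Also $v<2^{V+1}$, so part 1 follows from Theorem 12.

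For the other parts, combine Lemma 9 and Theorem 10, with $\mu$ uniform on $\{0,1\}^n$. For the $2^n-1$ nonconstant parities, take $\beta_h=2h-1$ and $\gamma=1/2$. For the conjunction of a set $S$ of $k=\lfloor\log_2n\rfloor$ variables, take $\beta_S(z)=\prod_{i\in S}(2z_i-1)$. The correlation is $2^{-k}\ge1/n$, and there are $\binom nk$ such sets. ∎

## 5 Conclusion

Every Littlestone class remains robustly learnable online without the perturbation function and the clean inputs. Against a white-box attacker, however, the worst-case regret rises from about $\sqrt{dT}$ to $\Theta(T^{(d+1)/(d+2)})$. Approximate rank determines which classes of small Littlestone dimension can still be learned in polynomially many rounds. Several questions remain.

- Theorems 10 and 12 match only up to polynomials. What is the exact regret exponent of a given class?
- Our adversary fixes its examples and attack rules in advance. Does Theorem 3 hold, without logarithmic factors, when these may depend on earlier rounds?
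- What characterizes the regret for a particular known $\mathcal U$ when the clean inputs are hidden?
- We count rounds and ignore running time. For which classes can the learner of Theorem 12 be implemented efficiently?

## Appendix A. Results used as black boxes

**Fact A1** [Lit88]. The deterministic Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on every sequence of labeled points realizable by $\mathcal H$.

**Fact A2** [AuB09]. For $N$ arms and $T$ rounds of losses in $[0,1]$ fixed in advance, some algorithm that sees only the loss of its chosen arm has expected regret $O(\sqrt{NT})$.

**Fact A3** [CL06, Theorem 2.2]. For $N$ experts and horizon $T$, exponential weights computes from past losses distributions $P_t$ of full support with the following property. For every sequence of loss vectors $\ell_t\in[-B,B]^N$,
$$\sum_t\mathbb E_{J\sim P_t}\ell_t(J)\le\min_J\sum_t\ell_t(J)+B\sqrt{2T\ln N}.$$

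**Fact A4** [HLM21]. For $\alpha\in(0,1/2)$, there is a deterministic online learner that outputs a finitely supported distribution $g_t$ on $\mathcal H$ before each example $(z_t,y_t)$. On every realizable sequence, $\Pr_{h\sim g_t}[h(z_t)\ne y_t]>\alpha$ in at most $O(\frac d\alpha\ln\frac1\alpha)$ rounds.

**Fact A5** [Hau95, Ass83]. Under any probability measure, a binary class of VC dimension $V$ has a $\kappa$-cover in $L^1$ consisting of at most $e(V+1)(2e/\kappa)^V$ of its members. Its dual VC dimension is less than $2^{V+1}$.
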